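\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Approximation Complexity with Continuous Parameter Selection]{Near Optimal Approximation Complexity of General Function Classes with Continuous Parameter Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimality of neural networks is usually measured against the lower bound of DeVore, Howard and Micchelli, which applies to methods whose parameters depend continuously on the target function. We show what such methods can achieve on a general class. Every bounded class of Lipschitz functions on the cube is approximated uniformly by a continuous method whose number of parameters is the metric entropy of the class, up to logarithmic factors. In $L_q$ with $q<\infty$, algebraic entropy rates are attained with no loss, which extends a theorem known for Hilbert spaces. We then show how to make any choice of network weights continuous without adding depth, and we determine, up to logarithms, the approximation complexity of the nested functions of Poggio et al.
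\end{abstract}

\maketitle

\section{Introduction}

A method whose parameters are chosen continuously needs of the order of $\epsilon^{-d/n}$ of them to reach uniform accuracy $\epsilon$ on the unit ball of $W^{n,\infty}([0,1]^d)$ \cite{devore}. ReLU networks meet this bound up to a factor $\log(1/\epsilon)$ \cite{yarotsky}, and rational networks up to a factor $\log\log(1/\epsilon)$ \cite{boulle}. Goverse, Hamdan and Tanner \cite{ght} removed the extra factor at constant depth with \emph{bi-activation} networks, whose units apply either $\ReLU(x)$ or $x^2$. They also treated inputs on unions of coordinate subspaces, and asked what can be done for other low-complexity models, in particular for the nested functions of \cite{poggio}.

Here we take up this question for all models at once. We prove that continuity costs at most logarithmic factors over the number of bits needed to describe a function in the model, whatever the structure of the model may be.

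Specifically, let $K$ be a compact subset of a real Banach space $X$. As in \cite{devore}, a \emph{continuous method} with $p$ parameters is a pair of continuous maps $a:K\to\R^p$ and $M_p:\R^p\to X$. Its error is
\[
\sup_{f\in K}\|f-M_p(a(f))\|_X ,
\]
and the infimum of these errors is the \emph{manifold width} $\delta_p(K)_X$. We call the method \emph{$\gamma$-stable} if $a$ is defined on all of $X$ and both maps are $\gamma$-Lipschitz, where $\gamma\ge1$ and $\R^p$ is Euclidean. We write $B^{n,d}$ for the unit ball of $W^{n,\infty}([0,1]^d)$, $n\ge1$, that is, the functions whose weak derivatives of order at most $n$ are all bounded by one. Throughout, $0<\epsilon\le1/2$, logarithms are natural, and $C$ is an absolute constant unless arguments are displayed. Constants may change from line to line and have not been optimized.

\begin{theorem}[Lower bound for continuous methods, \cite{devore}]\label{thm:devore}
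Every continuous method for $B^{n,d}\subset C([0,1]^d)$ with error at most $\epsilon<\epsilon_0(d,n)$ has $p\ge c(d,n)\epsilon^{-d/n}$, where $c(d,n)>0$.
\end{theorem}

The essential hypothesis is the continuity of the selection $f\mapsto a(f)$. Without it, deep networks go below this bound \cite{yarotsky18}. We record the matching upper bound in the form given by its proof.

\begin{theorem}[Bi-activation networks on Sobolev balls, \cite{ght}]\label{thm:ght}
There are $N\le C(d,n)\epsilon^{-d/n}$ functions $\psi_i:[0,1]^d\to[-1,1]$, each computed by a bi-activation network with at most $C(d,n)$ weights, such that every $f\in B^{n,d}$ is uniformly within $\epsilon$ of $\sum_{i=1}^N a_i\psi_i$. The coefficients $a_i\in[-1,1]$ are linear in $f$.
\end{theorem}

Continuity is no obstacle in Theorem \ref{thm:ght}, because the method is linear. The situation changes for a nested function such as $h(g_1(x_1,x_2),g_2(x_3,x_4))$. The networks of \cite{poggio,schmidt,nagler} avoid the curse of dimensionality by approximating $h$, $g_1$ and $g_2$ separately. Their weights are therefore computed from constituents which $f$ does not determine, and they do not provide a method of the kind that Theorem \ref{thm:devore} is about. Choosing the best weights does not help, since best approximation by networks is in general discontinuous \cite{kainen}.

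What is readily available for almost any model is its metric entropy. Let $N_\epsilon(K)$ be the least size of an $\epsilon$-net of $K$, that is, of a subset of $K$ which has a point within distance $\epsilon$ of each $f\in K$. Put
\[
H_\epsilon(K)=1+\log N_\epsilon(K),\qquad \overline H_\epsilon(K)=\sum_{j\ge0:\ 2^j\epsilon<1}H_{2^j\epsilon}(K).
\]
Then $\overline H_\epsilon\le C\log(1/\epsilon)H_\epsilon$, and $\overline H_\epsilon=O(\epsilon^{-1/r})$ whenever $H_\epsilon=O(\epsilon^{-1/r})$ with $r>0$. In a Hilbert space, entropy is enough to produce a continuous method.

\begin{theorem}[Entropy bound in Hilbert spaces, \cite{cdpw}]\label{thm:cdpw}
Every compact subset $K$ of a Hilbert space has a $2$-stable method with error at most $3\epsilon$ and $p\le CH_\epsilon(K)$.
\end{theorem}

For the uniform norm, the general bounds that we know of lose a power of $p$. This is so for the Banach space bounds of \cite{cdpw}. It is also so for Nabutovsky's inequality between Urysohn width and Hausdorff content \cite{nabutovsky}, which turns $H_\epsilon=O(\epsilon^{-1/r})$ into $\delta_p=O(p^{1-r})$ and so gives no convergence when $r\le1$. Our main result removes this loss.

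\begin{theorem}[Entropy bound for continuous methods: uniform norm]\label{thm:main}
Let $\Omega$ be a compact metric space that has an $\epsilon$-net of at most $e^q$ points, where $q\ge2$. Let $K\subset C(\Omega)$ be a compact set of $1$-Lipschitz functions with values in $[-1,1]$. Then $K$ has a continuous method with error at most $13\epsilon$ and
\[
p\le Cq^3\,\overline H_\epsilon(K).
\]
The method is $\gamma$-stable with $\log\gamma\le Cq\log(1/\epsilon)\log(qH_\epsilon(K)/\epsilon)$.
\end{theorem}

The proof is given in Section \ref{sec:main}. For $[0,1]^d$ with the $\ell_\infty$ metric one can take $q=2+d\log(1/\epsilon)$. For the set $\bar\chi^d_{\deff}$ of points of the cube with at most $\deff$ nonzero coordinates, which is the model of \cite{ght}, one can take $q=2+\deff\log(d/\epsilon)$. H\"older classes are covered by changing the metric. Thus, for every compact $K\subset C([0,1]^d)$ that is bounded in some H\"older norm,
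\begin{equation}\label{eq:rate}
H_\epsilon(K)=O(\epsilon^{-1/r})\quad\Longrightarrow\quad \delta_p(K)_{C([0,1]^d)}=O\big(p^{-r}\log^{3r}p\big).
\end{equation}
In this case $\log\gamma=O(\log^3(1/\epsilon))$, so each parameter is needed only to polylogarithmically many bits.

Among methods with this degree of stability, the count in Theorem \ref{thm:main} is optimal for \emph{every} class, up to logarithms and a constant factor in the accuracy. Indeed, a $\gamma$-stable method with error $\epsilon$ satisfies
\begin{equation}\label{eq:carl}
H_{3\epsilon}(K)\le 1+p\log(3\gamma^2/\epsilon).
\end{equation}
To see this, note that $a(K)$ lies in a ball of radius $\gamma$ and so has an $\epsilon/\gamma$-net of at most $(3\gamma^2/\epsilon)^p$ points. One preimage of each of them gives a $3\epsilon$-net of $K$; compare \cite{cdpw}.

We extend Theorem \ref{thm:main} to other norms, and then to networks.

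\begin{theorem}[Entropy bound for continuous methods: other norms]\label{thm:norms}
Let $K$ be a compact subset of the unit ball of $X$.
\begin{enumerate}
\item[(i)] If $X=L_q(\mu)$ with $1\le q<\infty$, then $K$ has a continuous method with error at most $C\epsilon$ and $p\le Cq^3\,\overline H_\epsilon(K)$.
\item[(ii)] If $X$ is any Banach space, then $K$ has a method with error at most $12\epsilon$ and $p\le CH_\epsilon(K)^3$, which is $\gamma$-stable with $\gamma\le CH_\epsilon(K)^3/\epsilon$.
\end{enumerate}
\end{theorem}

No regularity of the elements of $K$ is assumed here. If $H_\epsilon=O(\epsilon^{-1/r})$, then $\delta_p=O(p^{-r})$ in every $L_q$ with $q<\infty$, and $\delta_p=O(p^{-r/3})$ in every Banach space.

As in \cite{yarotsky}, an \emph{architecture} is a directed acyclic graph. Each hidden unit applies its activation to an affine combination of its predecessors, and the output unit is affine. The \emph{weights} are the coefficients and biases of these combinations. A \emph{$b$-bit number} is a multiple of $2^{-b}$ of absolute value at most $2^b$, where $b\ge1$ is an integer.

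\begin{theorem}[Continuous selection of network weights]\label{thm:networks}
Let $\Omega\subset\R^d$ and $K\subset C(\Omega)$ be compact, and suppose that $K$ has a continuous method with $p$ parameters and error at most $\epsilon$. Let $\mathcal A$ be a bi-activation architecture with $W$ weights which approximates each $f\in K$ within $\epsilon$, for some choice of the weights.
\begin{enumerate}
\item[(i)] The sum of $p+1$ parallel copies of $\mathcal A$ approximates each $f\in K$ within $4\epsilon$, with weights that depend continuously on $f$. It has the depth of $\mathcal A$ and at most $(p+1)W$ weights.
\item[(ii)] Suppose that those weights of $\mathcal A$ which vary with $f$ can be taken to be $b$-bit numbers. Then a bi-activation network with at most $C(p+1)Wb$ weights approximates each $f\in K$ within $4\epsilon$, where only $2p+2$ of the weights depend on $f$, and they do so continuously.
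\end{enumerate}
\end{theorem}

Part (i) holds for any continuous activations, and in particular for ReLU alone. By Theorem \ref{thm:main}, the number of copies is the entropy up to logarithms, and Remark \ref{rem:sharp} shows that this many can be necessary. Under the hypothesis of (ii) we also have $H_{2\epsilon}(K)\le CWb$. For $K$ in the unit ball, Theorem \ref{thm:norms}(ii) and part (i) then give a continuous selection with error $C\epsilon$ and $CW^4b^3$ weights, whatever the dimension. Requiring continuity therefore never brings back the curse of dimensionality.

Finally, let $\mathcal T$ be a rooted tree with leaves $x_1,\dots,x_d$ in which each internal vertex $v$ has $d_v\ge2$ children, and put $\deff=\max_v d_v$. Let $K_{\mathcal T,n}$ consist of the functions obtained by placing at each $v$ a function $h_v\in B^{n,d_v}$ with values in $[0,1]$, and composing along the tree. The binary trees of \cite{poggio} have $\deff=2$.

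\begin{theorem}[Near optimal approximation order: nested functions]\label{thm:nested}
For small $\epsilon$, the least number $p(\epsilon)$ of parameters of a continuous method with uniform error at most $\epsilon$ on $K_{\mathcal T,n}$ satisfies
\[
c(\deff,n)\,\epsilon^{-\deff/n}\le p(\epsilon)\le C(d,n)\,\epsilon^{-\deff/n}\log^3(1/\epsilon).
\]
The upper bound is attained by a bi-activation network with this many continuously selected weights and $C(d,n)\epsilon^{-2\deff/n}\log^4(1/\epsilon)$ fixed ones. Error $\epsilon$ is also attained at depth independent of $\epsilon$ with $C(d,n)\epsilon^{-2\deff/n}\log^3(1/\epsilon)$ continuously selected weights. For fixed $n$ and $\deff$, the constant $C(d,n)$ is polynomial in $d$.
\end{theorem}

The near optimality in Theorem \ref{thm:nested} concerns the number of parameters that depend on $f$, which is the quantity in Theorem \ref{thm:devore}. The total size of our networks is about the square of that number, and we do not claim that it is optimal.

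\section{Approximation power of continuous methods}

The proof of Theorem \ref{thm:cdpw} maps a net of $K$ into a Euclidean space of low dimension while nearly preserving distances. We make no attempt to preserve distances in the uniform norm. Instead we use the Hilbert space argument repeatedly, each time to encode only a \emph{direction in which the current error decreases}. Each step makes little progress, but the parameter counts of the steps merely add, and few steps are needed.

We begin with two known tools. The first is a partition of unity of the kind used in \cite{jls}. The second is the argument behind Theorem \ref{thm:cdpw}.

\begin{lemma}\label{lem:partition}
Let $Z$ be a nonempty set of at most $e^h$ points in a metric space $Y$, where $h\ge1$, and let $r>0$. There is a $6h/r$-Lipschitz map $\lambda:Y\to\ell_1(Z)$ with the following properties. Each $\lambda_z$ is nonnegative and vanishes at distance $2r$ or more from $z$. Moreover $\sum_z\lambda_z(y)\le1$, with equality if $\dist(y,Z)\le r$.
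\end{lemma}

\begin{lemma}[after \cite{cdpw}]\label{lem:hilbert}
Let $Z,h,r$ be as above, with $Y$ a Hilbert space. There are $k\le Ch$, a $1$-Lipschitz map $\alpha:Y\to\R^k$ and a $6h/r$-Lipschitz map $\nu:\R^k\to\ell_1(Z)$, with $\nu_z\ge0$ and $\sum_z\nu_z\le1$, such that whenever $\dist(y,Z)\le r$,
\[
\sum_{z}\nu_z(\alpha(y))=1,\qquad\text{and}\qquad \nu_z(\alpha(y))>0\ \Longrightarrow\ \|y-z\|\le7r .
\]
\end{lemma}

Let $2\le q<\infty$, and write $\|\cdot\|$ for the norm of $L_q=L_q(\mu)$ and $\langle u,v\rangle=\int uv\,d\mu$. Define
\[
J(u)=\frac{\sgn(u)|u|^{q-1}}{\|u\|^{q-1}},\qquad \phi(u)=\sgn(u)|u|^{q/2},\qquad \rho(u)=\frac{u}{\max\{1,\|u\|\}},
\]
with $J(0)=0$. These are the gradient of the norm, the Mazur map from $L_q$ to $L_2$, and the radial retraction onto the unit ball. The map $\phi$ is injective and sends unit vectors to unit vectors.

\begin{lemma}\label{lem:geometry}
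The map $\phi\circ\rho:L_q\to L_2$ is $q$-Lipschitz. For all $u,v\in L_q$,
\begin{equation}\label{eq:smooth}
\|u+v\|^2\le\|u\|^2+2\|u\|\langle J(u),v\rangle+(q-1)\|v\|^2 .
\end{equation}
If $\|u\|=\|v\|=1$, then
\begin{align}
1-\langle J(u),v\rangle&\le2\|\phi(u)-\phi(v)\|_2,\label{eq:align}\\
\|\phi(u)-\phi(v)\|_2^2&\le2q\big(1-\langle J(u),v\rangle\big).\label{eq:bregman}
\end{align}
\end{lemma}

\textit{These three lemmas are proved in the appendix.}

Mazur maps have been applied scale by scale to nearest neighbour search and to clustering in $\ell_q$ \cite{bartal,kps,naorren}, and we borrow that idea. However, recovering $u$ to constant accuracy requires knowing $\phi(u)$ to accuracy exponentially small in $q$. For the values of $q$ in Theorem \ref{thm:main} this would cost a power of $1/\epsilon$. The point of \eqref{eq:align} is that it does not involve $q$: constant accuracy in $\phi(u)$ already gives a direction of descent. The next lemma, a variant of Maurey's empirical method \cite{pisier}, shows that constant accuracy is cheap on a convex hull.

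\begin{lemma}\label{lem:sampling}
Let $D\subset L_q$ have at most $e^h$ elements, all of norm at most $\Lambda$, where $h,\Lambda\ge1$. Every nonempty set $\Sigma$ of unit vectors in $\conv D$ has a subset $Z$ with $\log|Z|\le C\Lambda^2q^2h$ such that $\phi(Z)$ is a $\frac1{28}$-net of $\phi(\Sigma)$ in $L_2$.
\end{lemma}

\begin{proof}
Put $m=\lceil(112q\Lambda)^2\rceil$ and $\eta=2q\Lambda^2/m$. Given $u\in\Sigma$, let $\xi_1,\dots,\xi_m$ be independent random elements of $D$ with mean $u$, and set
\[
S_i=u+\frac1m\sum_{l\le i}(\xi_l-u),\qquad\text{so that}\quad S_0=u,\quad S_m=\frac1m\sum_{l\le m}\xi_l .
\]
Apply \eqref{eq:smooth} to each increment. The linear term has mean zero and $\|\xi_l-u\|\le2\Lambda$, so $\E\|S_m\|^2\le1+4q\Lambda^2/m$. Hence
\[
\E\|S_m\|\le1+\eta=(1+\eta)\,\E\langle J(u),S_m\rangle .
\]
Outcomes with $S_m=0$ contribute to neither expectation, and they do not have full probability. There is therefore an outcome with $S_m\ne0$ and $\|S_m\|\le(1+\eta)\langle J(u),S_m\rangle$. The unit vector $v=S_m/\|S_m\|$ satisfies $1-\langle J(u),v\rangle\le\eta$, and \eqref{eq:bregman} gives
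\[
\|\phi(u)-\phi(v)\|_2\le\sqrt{2q\eta}=\frac{2q\Lambda}{\sqrt m}\le\frac1{56}.
\]
There are at most $|D|^m$ possible vectors $v$. Thus $\phi(\Sigma)$ is covered by at most $e^{mh}$ balls of radius $1/56$. Choose one point of $\phi(\Sigma)$ in each ball that meets it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, Entropy bound for continuous methods: uniform norm}\label{sec:main}

We first gain a constant factor on a convex hull. The iteration is the usual greedy descent in a smooth space, as in \cite{donahue}, except that the greedy choice is replaced by a continuous one that passes through few parameters.

\begin{lemma}\label{lem:descent}
Let $D=-D\subset L_q$ contain $0$ and have at most $e^h$ elements, $h\ge1$, all of norm at most $28$. There are $k\le Cq^3h$ and maps $A:L_q\to\R^k$ and $B:\R^k\to L_q$, with Lipschitz constants at most $(qh)^{Cq}$, such that
\[
\|u-B(A(u))\|\le2\qquad\text{for all }u\in\conv D.
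\]
\end{lemma}

\begin{proof}
Put $\tau=1/(2q)$, $T=\lceil104/\tau\rceil$ and $D_t=(1+\tau)^tD$ for $0\le t\le T$. Since $\tau T\le105$, the norms of the elements of all the $D_t$ are bounded by an absolute constant.

Let $\Sigma_t$ be the set of unit vectors in $\conv D_t$, and let $Z_t\subset\Sigma_t$ be given by Lemma \ref{lem:sampling}. Apply Lemma \ref{lem:hilbert} to $\phi(Z_t)\subset L_2$ with $r=1/28$. With the resulting maps $\alpha$ and $\nu$, define
\[
\alpha_t(u)=\alpha(\phi(\rho(u)))\in\R^{k_t},\qquad \beta_t(y)=\sum_{z\in Z_t}\nu_{\phi(z)}(y)\,z .
\]
If $\Sigma_t$ is empty, let both maps be zero. The dimension $k_t$ and the Lipschitz constants of $\alpha_t$ and $\beta_t$ are at most $Cq^2h$. Since $0\in D_t$, the map $\beta_t$ takes values in $\conv D_t$, and $\|\beta_t(y)\|\le1$. We claim that
\begin{equation}\label{eq:direction}
\langle J(u),\beta_t(\alpha_t(u))\rangle\ge\tfrac12\qquad\text{if }u\in\conv D_t\text{ and }\|u\|\ge1 .
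\end{equation}
Indeed, for such $u$ we have $\rho(u)\in\Sigma_t$ and $J(\rho(u))=J(u)$. By Lemma \ref{lem:hilbert}, $\beta_t(\alpha_t(u))$ is a convex combination of unit vectors $z$ with $\|\phi(\rho(u))-\phi(z)\|_2\le1/4$. Each of them has $\langle J(u),z\rangle\ge1/2$ by \eqref{eq:align}.

For any $u\in L_q$ define $u_0=u$ and
\[
y_t=\alpha_t(u_t),\qquad u_{t+1}=u_t-\tau\beta_t(y_t),\qquad 0\le t<T,
\]
and set
\[
A(u)=(y_0,\dots,y_{T-1}),\qquad B(y_0,\dots,y_{T-1})=\tau\sum_{t<T}\beta_t(y_t).
\]
Then $u-B(A(u))=u_T$. Since $T\le Cq$, the total dimension is at most $Cq^3h$. Each step multiplies the Lipschitz constant by at most $1+(Cq^2h)^2$, which gives the bound $(qh)^{Cq}$.

Now let $u\in\conv D$. As $\conv D_t$ is convex and symmetric, induction gives $u_t\in\conv D_t$ for all $t$. If $\|u_t\|<1$, then $\|u_{t+1}\|\le2$. If $\|u_t\|\ge1$, then \eqref{eq:smooth}, \eqref{eq:direction} and $(q-1)\tau^2\le\tau/2$ give
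\[
\|u_{t+1}\|^2\le\|u_t\|^2-\tau\|u_t\|+\frac\tau2\le\|u_t\|^2-\frac\tau2\|u_t\|\le\Big(\|u_t\|-\frac\tau4\Big)^2 .
\]
Hence $\|u_t\|\le\max\{2,\,28-t\tau/4\}$ for all $t$, and $\|u_T\|\le2$.
\end{proof}

A general class has no convex structure. We create one at each scale by replacing both $f$ and its current approximation with averages of nearby net points.

\begin{lemma}\label{lem:scales}
Let $2\le q<\infty$ and let $K$ be a compact subset of the unit ball of $L_q$. Then $K$ has a $\gamma$-stable method with error at most $4\epsilon$, where $p\le Cq^3\,\overline H_\epsilon(K)$ and $\log\gamma\le Cq\log(1/\epsilon)\log(qH_\epsilon(K)/\epsilon)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2(1/\epsilon)\rceil$ and $r_j=2^{\ell-j}\epsilon$, so that $r_0\ge1>r_1$ and $r_\ell=\epsilon$. For $1\le j\le\ell$ let $Z_j$ be a smallest $r_j$-net of $K$. Let $P_j,Q_j:L_q\to L_q$ be the maps $g\mapsto\sum_{z\in Z_j}\lambda_z(g)z$, where $\lambda$ is given by Lemma \ref{lem:partition} with $r=r_j$ and with $r=9r_j$, respectively. The set
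\[
D^{(j)}=\big\{(z-z')/r_j:\ z,z'\in Z_j,\ \|z-z'\|\le28r_j\big\}
\]
satisfies the hypotheses of Lemma \ref{lem:descent} with $h=2H_{r_j}(K)$. Let $A_j,B_j$ be the corresponding maps. Starting from $g_0=0$, define
\begin{equation}\label{eq:recursion}
a_j=A_j\Big(\frac{P_j(f)-Q_j(g_{j-1})}{r_j}\Big),\qquad g_j=Q_j(g_{j-1})+r_jB_j(a_j).
\end{equation}
Put $a(f)=(a_1,\dots,a_\ell)$. The second recursion involves $f$ only through the $a_j$, so it defines a map $M_p(a_1,\dots,a_\ell)=g_\ell$ on all of $\R^p$, where
\[
p\le Cq^3\sum_{j=1}^\ell H_{r_j}(K)=Cq^3\,\overline H_\epsilon(K).
\]
Every map in \eqref{eq:recursion} has Lipschitz constant at most $(qH_\epsilon(K)/\epsilon)^{Cq}$, and there are $\ell$ stages. This gives the bound on $\gamma$.

We show by induction that $\|f-g_j\|\le4r_j$ for $f\in K$. This is clear for $j=0$. Suppose that $\|f-g_{j-1}\|\le4r_{j-1}=8r_j$. Then $\dist(g_{j-1},Z_j)\le9r_j$, so $Q_j(g_{j-1})$ is a convex combination of points $z'\in Z_j$ within $18r_j$ of $g_{j-1}$. Similarly, $P_j(f)$ is a convex combination of points $z\in Z_j$ within $2r_j$ of $f$. Any two such points satisfy $\|z-z'\|\le(2+8+18)r_j$. Taking the product of the two convex combinations, we find that
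\[
u=\frac{P_j(f)-Q_j(g_{j-1})}{r_j}\in\conv D^{(j)} .
\]
Lemma \ref{lem:descent} now gives
\[
\|f-g_j\|\le\|f-P_j(f)\|+r_j\|u-B_j(A_j(u))\|\le4r_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G$ be an $\epsilon$-net of $\Omega$ with $|G|\le e^q$, and give it the uniform probability measure. Then
\[
\|g\|_{L_q(G)}\le\max_G|g|\le e\,\|g\|_{L_q(G)} .
\]
The restriction map $R:C(\Omega)\to L_q(G)$ has norm at most one. Hence $RK$ lies in the unit ball of $L_q(G)$, and $H_r(RK)\le H_r(K)$ for every $r$.

Apply Lemma \ref{lem:partition} to $G\subset\Omega$ with $r=\epsilon$, and define $Ig=\sum_{x\in G}g(x)\lambda_x$. The linear map $I:L_q(G)\to C(\Omega)$ has norm at most $e$. Since each $f\in K$ is $1$-Lipschitz, $\|f-IRf\|_\infty\le2\epsilon$.

Let $(a,M_p)$ be the method for $RK$ given by Lemma \ref{lem:scales}. The method $(a\circ R,\,I\circ M_p)$ satisfies the required bounds on $p$ and $\gamma$, and its error is at most $2\epsilon+4e\epsilon\le13\epsilon$.
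\end{proof}

\subsection{Proof of Theorem \ref{thm:norms}, Entropy bound for continuous methods: other norms}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
For $q\ge2$, part (i) is Lemma \ref{lem:scales}. In the rest of the proof, $Z$ is a smallest $\epsilon$-net of $K$ and $H=H_\epsilon(K)$.

For $1\le q<2$, Schoenberg's theorem \cite{schoenberg} gives a map $\iota$ from $K$ into a Hilbert space with $\|\iota(f)-\iota(g)\|=\|f-g\|_X^{1/2}$. Apply Lemma \ref{lem:hilbert} to $\iota(Z)$ with $r=\sqrt\epsilon$, and put $a=\alpha\circ\iota$ and $M_p(y)=\sum_z\nu_{\iota(z)}(y)z$. This is a continuous method with $p\le CH$ and error at most $49\epsilon$.

For (ii), we work in $\ell_q(Z)$ with the counting measure and $q=2H$. For $z\in Z$ let $\mathbf 1_z$ be the indicator of $\{z'\in Z:\|z-z'\|_X\le4\epsilon\}$. Its norm is at most $|Z|^{1/q}\le2$. Let $D$ consist of $0$ and the vectors $\mathbf 1_z$, so that $|D|\le e^H$. Take $\lambda$ from Lemma \ref{lem:partition} for $Z\subset X$ and $r=\epsilon$, and define
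\[
u(f)=\sum_{z\in Z}\lambda_z(f)\mathbf 1_z\in\conv D,\qquad F(f)=\phi(\rho(u(f)))\in\ell_2(Z).
\]
Let $f\in K$. The points $z$ with $\lambda_z(f)>0$ are within $2\epsilon$ of $f$, and hence within $4\epsilon$ of each other. So $u(f)$ equals one at each of them, and $\|u(f)\|\ge1$. It follows that $\rho(u(f))$ is a unit vector in $\conv D$, and that $F(f)$ is a unit vector supported on points within $6\epsilon$ of $f$. Unit vectors of $\ell_2(Z)$ with disjoint supports are at distance $\sqrt2$. Therefore
\begin{equation}\label{eq:separate}
f,f'\in K,\quad\|F(f)-F(f')\|_2\le\tfrac14\quad\Longrightarrow\quad\|f-f'\|_X\le12\epsilon .
\end{equation}

By Lemma \ref{lem:sampling}, $F(K)$ has a $\frac1{28}$-net $F(f_1),\dots,F(f_N)$ with $\log N\le Cq^2H\le CH^3$. Apply Lemma \ref{lem:hilbert} to this net with $r=1/28$, and put
\[
a=\alpha\circ F,\qquad M_p(y)=\sum_{i=1}^N\nu_{F(f_i)}(y)f_i .
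\]
Then $p\le CH^3$, and the error is at most $12\epsilon$ by \eqref{eq:separate}. The Lipschitz constant of $a$ is at most $12qH/\epsilon$, and that of $M_p$ is at most $CH^3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:networks}, Continuous selection of network weights}

We cover the parameter space by $p+1$ families of disjoint cubes, a classical device of dimension theory \cite{ostrand}, and assign one copy of $\mathcal A$ to each family. A copy passes from one approximant to another only while its output is multiplied by zero.

\begin{proof}[Proof of Theorem \ref{thm:networks}]
Let $(a,M_p)$ be the given method. For $\sigma>0$ and $0\le j\le p$, put
\[
U_j=\Big\{y\in\R^p:\ \dist\Big(\frac{y_i}{\sigma}-\frac j{p+1},\,\mathbb Z\Big)\ge\frac1{4(p+1)}\ \text{ for all }i\Big\}.
\]
Each $U_j$ is a locally finite union of disjoint closed cubes of side less than $\sigma$. For given $y$ and $i$, the displayed inequality is strict for all but at most one $j$. Since there are $p$ coordinates and $p+1$ values of $j$, the interiors of the $U_j$ cover $\R^p$. The functions
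\[
\theta_j(f)=\frac{\dist(a(f),\R^p\setminus U_j)}{\sum_{l=0}^p\dist(a(f),\R^p\setminus U_l)}
\]
are therefore continuous on $K$, nonnegative, and sum to one.

The map $M_p$ is uniformly continuous on $a(K)$. Choose $\sigma$ so small that it varies by at most $\epsilon$ on the part of $a(K)$ in any one cube. For each of the finitely many cubes $Q$ that meet $a(K)$, choose $f_Q\in a^{-1}(Q)$ and weights $w_Q$ with $\|f_Q-\mathcal A(w_Q)\|_\infty\le\epsilon$. Here $\mathcal A(w)$ denotes the function computed with weights $w$. For $f\in a^{-1}(Q)$ we have $\|f-f_Q\|_\infty\le3\epsilon$, and so
\begin{equation}\label{eq:cube}
\|f-\mathcal A(w_Q)\|_\infty\le4\epsilon .
\end{equation}
For fixed $j$, the sets $a^{-1}(Q)$, with $Q$ a cube of $U_j$, are closed and disjoint. By Tietze's theorem there is a continuous $w_j:K\to\R^W$ equal to $w_Q$ on each of them. If $\theta_j(f)>0$, then $a(f)\in U_j$, so \eqref{eq:cube} gives
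\begin{equation}\label{eq:sum}
\Big\|f-\sum_{j=0}^p\theta_j(f)\,\mathcal A(w_j(f))\Big\|_\infty\le4\epsilon .
\end{equation}
Absorbing $\theta_j(f)$ into the output weights of the $j$th copy proves (i).

For (ii), take the varying entries of each $w_Q$ to be $b$-bit numbers. Each of them is a fixed affine function of $2b+2$ binary digits. List all these digits as $\omega_1,\dots,\omega_m$, where $m\le(2b+2)W$, and put $t_Q=\sum_i\omega_i3^{-i}$. For a number $t$ of this form,
\[
\omega_1=\ReLU(6t-1)-\ReLU(6t-2),
\]
and $\ReLU(3t-\omega_1)$ has the same form with the first digit removed. This is the bit extraction of \cite{bmm}. It gives a fixed ReLU network with at most $CWb$ weights that maps every $t_Q$ to $w_Q$.

In $\mathcal A$, replace each multiplication by a varying weight with the exact product $xy=\frac14((x+y)^2-(x-y)^2)$, and feed in the extracted weights and biases. We obtain a fixed bi-activation network $\Phi(t,x)$ with at most $CWb$ weights such that $\Phi(t_Q,\cdot)=\mathcal A(w_Q)$. By Tietze's theorem, choose continuous $t_j:K\to[0,1]$ equal to $t_Q$ on $a^{-1}(Q)$ for each cube $Q$ of $U_j$. As in \eqref{eq:sum}, the network
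\[
x\mapsto\sum_{j=0}^p\theta_j(f)\,\Phi(t_j(f),x)
\]
has error at most $4\epsilon$. Enter the numbers $\theta_j(f)$ and $t_j(f)$ as the biases of $2p+2$ ReLU units, and form the outer products exactly as before. All other weights are then independent of $f$.
\end{proof}

\begin{remark}\label{rem:sharp}
In general the number of copies cannot be made much smaller than the entropy. On $\Omega=\bar\chi^d_2$, $d\ge2$, consider the $1$-Lipschitz functions
\[
f_w(x)=(w\cdot x)^2/16,\qquad\|w\|_\infty=1 .
\]
Each is computed exactly by one unit. At a fixed accuracy the entropy is $O(d)$, so Theorems \ref{thm:main} and \ref{thm:networks} give a continuous selection with $O(d\log^3d)$ copies of that unit. We claim that at least $d$ copies are needed for any error $\eta<2^{-9}$.

Suppose that $k<d$ copies, with input weights $v_1(f),\dots,v_k(f)$, have error $\eta$. Their sum is a polynomial whose quadratic part has a matrix of the form $S=\sum_jc_jv_jv_j^{\top}$. Second differences at the points $0$, $e_i/2$, $e_i$ and $e_i+e_l$ of $\Omega$ show that every entry of $S-ww^\top/16$ has absolute value at most $8\eta$. Define $\zeta(w)\neq0$ by $\zeta(w)_i=\sgn(w_i)\ReLU(|w_i|-\frac12)$. Since $f_w=f_{-w}$, the continuous map $w\mapsto(v_j(f_w)\cdot\zeta(w))_{j\le k}$ is odd. By the Borsuk--Ulam theorem it vanishes at some $w$. There $\zeta^\top S\zeta=0$, and so
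\[
\|\zeta\|_1^2/64\le(w\cdot\zeta)^2/16\le8\eta\|\zeta\|_1^2 .
\]
This forces $\eta\ge2^{-9}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:nested}, Near optimal approximation order: nested functions}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
For the lower bound, fix a vertex $v$ with $\deff$ children and put $h_v=(1+g)/2$ with $g\in B^{n,\deff}$. Let every other constituent be a coordinate projection, chosen so that each ancestor of $v$ passes on the value coming from $v$. This shows that $K_{\mathcal T,n}$ contains $(1+g(x_S))/2$ for all $g\in B^{n,\deff}$, where $S$ is a fixed set of $\deff$ coordinates. A continuous method with error $\epsilon$ on $K_{\mathcal T,n}$ thus gives one with error $2\epsilon$ on $B^{n,\deff}$, and Theorem \ref{thm:devore} applies.

For the upper bounds, note that each $h_v$ is $1$-Lipschitz for the $\ell_1$ metric. Induction along the tree gives two facts. First, every $f\in K_{\mathcal T,n}$ is $1$-Lipschitz for the $\ell_1$ metric. Second, replacing each $h_v$ by a $[0,1]$-valued function within $\eta$ of it changes $f$ by at most $d\eta$, since there are fewer than $d$ internal vertices. In particular $K_{\mathcal T,n}$ is compact. The classical estimate $H_\eta(B^{n,k})\le C(k,n)\eta^{-k/n}$ \cite{kolmogorov} then gives
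\[
\overline H_\epsilon(K_{\mathcal T,n})\le C(\deff,n)\,d\,(d/\epsilon)^{\deff/n}.
\]
In the $\ell_1$ metric the cube has an $\epsilon$-net of at most $(d/\epsilon)^d$ points. Theorem \ref{thm:main} therefore gives a continuous method with error at most $13\epsilon$ and
\[
p\le C(\deff,n)\,d^4\,(d/\epsilon)^{\deff/n}\log^3(d/\epsilon).
\]

Next, approximate each $h_v$ within $\epsilon/(2d)$ by Theorem \ref{thm:ght}. Round the coefficients $a_i$ to $b$-bit numbers, with $b\le C(\deff,n)\log(d/\epsilon)$ chosen so that this adds an error of at most $\epsilon/(2d)$. Clip the output to $[0,1]$ by $\ReLU(y)-\ReLU(y-1)$, which does not increase the error. Composing along $\mathcal T$ gives a single architecture with error at most $\epsilon$, depth independent of $\epsilon$, and
\[
W\le C(\deff,n)\,d\,(d/\epsilon)^{\deff/n}
\]
weights, of which only the rounded coefficients vary with $f$. Both parts of Theorem \ref{thm:networks} apply and give networks with error at most $52\epsilon$. Replacing $\epsilon$ by $\epsilon/52$ completes the proof.
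\end{proof}

\begin{remark}
The same proof applies to functions that vary only along an unknown subspace. Let $f(x)=g(Ax)$, where $g\in B^{n,\deff}$ and $A$ is any $\deff\times d$ matrix with nonnegative entries and row sums at most one. Rounding down the entries of $A$ adds $C(\deff)\,d\log(d/\epsilon)$ to the entropy and $\deff d$ varying weights to the architecture. All the bounds of Theorem \ref{thm:nested} therefore hold for this class as well.
\end{remark}

\section{Conclusions}

Metric entropy controls approximation with continuously selected parameters well beyond Hilbert spaces. Algebraic entropy rates are attained exactly in $L_q$ for $q<\infty$, and up to logarithms in the uniform norm for H\"older-bounded classes on the cube. An upper bound in the framework of \cite{devore} for a new low-complexity model thus requires only a covering estimate, and by \eqref{eq:carl} no comparably stable method does much better. For nested functions this gives the order $\epsilon^{-\deff/n}$ up to logarithms, and bi-activation networks attain it in the number of weights that depend on the target.

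Two questions remain open: 1) whether any logarithm is needed in \eqref{eq:rate}, and what the best exponent is in Theorem \ref{thm:norms}(ii), and 2) whether the total number of weights in Theorem \ref{thm:nested} can also be brought down to nearly $\epsilon^{-\deff/n}$. Remark \ref{rem:sharp} suggests that the latter would need a construction other than parallel copies of one architecture.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Define
\[
w_z(y)=\ReLU\Big(2-\frac{\dist(y,z)}r\Big),\qquad \lambda_z(y)=\Big(\frac{w_z(y)}{\max\{1,\|w(y)\|_h\}}\Big)^h .
\]
The support property and the bound on the sum are immediate. If $\dist(y,Z)\le r$, then some $w_z(y)\ge1$, so the sum equals one.

The map $w:Y\to\ell_h(Z)$ has Lipschitz constant at most $|Z|^{1/h}/r\le e/r$. The radial retraction onto the unit ball is $2$-Lipschitz in every normed space. On the nonnegative part of the unit ball of $\ell_h(Z)$, the map $v\mapsto(v_z^h)_z$ is $h$-Lipschitz into $\ell_1(Z)$, by differentiation along segments and H\"older's inequality. The product of the three constants is at most $2eh/r\le6h/r$.
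\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
The Johnson--Lindenstrauss lemma \cite{jl} gives $k\le Ch$ and $\alpha:Z\to\R^k$ with
\[
\tfrac12\|z-z'\|\le|\alpha(z)-\alpha(z')|\le\|z-z'\|\qquad\text{for all }z,z'\in Z .
\]
By Kirszbraun's theorem \cite[Chapter 1]{bl}, $\alpha$ extends to a $1$-Lipschitz map on $Y$. Let $\nu$ be the partition of unity of Lemma \ref{lem:partition} for $\alpha(Z)\subset\R^k$ and the radius $r$, indexed by $Z$.

Suppose that $\|y-z_0\|\le r$ with $z_0\in Z$. Then $|\alpha(y)-\alpha(z_0)|\le r$, so the $\nu_z(\alpha(y))$ sum to one. If $\nu_z(\alpha(y))>0$, then $|\alpha(z)-\alpha(z_0)|\le3r$. Hence $\|z-z_0\|\le6r$ and $\|y-z\|\le7r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
H\"older's inequality gives
\[
\int|z|^{q-2}v^2\,d\mu\le\|z\|^{q-2}\|v\|^2 .
\]
Integrating the derivative of $\phi$ along segments, we see that $\phi$ is $q/2$-Lipschitz on the unit ball. Since $\rho$ is $2$-Lipschitz, $\phi\circ\rho$ is $q$-Lipschitz.

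For \eqref{eq:smooth}, let $z=u+tv$ and $\Psi(t)=\|z\|^2$, so that $\Psi'(0)=2\|u\|\langle J(u),v\rangle$. If $z$ vanishes for some $t$, then $\Psi$ is a quadratic polynomial with $\Psi''=2\|v\|^2$. Otherwise
\[
\Psi''(t)=2(q-1)\|z\|^{2-q}\int|z|^{q-2}v^2\,d\mu-2(q-2)\langle J(z),v\rangle^2\le2(q-1)\|v\|^2 .
\]
In both cases \eqref{eq:smooth} follows from Taylor's formula.

Finally, for real $s$ and $t$ we claim that
\begin{align*}
|s|^{q-1}|s-t|&\le2|s|^{q/2}\,|\phi(s)-\phi(t)|,\\
(\phi(s)-\phi(t))^2&\le2\big(|t|^q+(q-1)|s|^q-q\sgn(s)|s|^{q-1}t\big).
\end{align*}
Both are clear if $s=0$. Otherwise, by homogeneity and a change of sign, we may take $s=1$. For $t\ge0$ we have $|1-t|\le|1-t^{q/2}|$, and Bernoulli's inequality $t^{q/2}\ge1+\frac q2(t-1)$ gives $(1-t^{q/2})^2\le t^q+q-1-qt$. For $t<0$ we have $1+|t|\le2(1+|t|^{q/2})$ and $(1+|t|^{q/2})^2\le2(1+|t|^q)$. This proves the claim.

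Now substitute the values of the unit vectors $u$ and $v$ for $s$ and $t$, and integrate. The first inequality, together with the identity $1-\langle J(u),v\rangle=\langle J(u),u-v\rangle$ and the Cauchy--Schwarz inequality, gives \eqref{eq:align}. The second gives \eqref{eq:bregman}.
\end{proof}

\end{document}
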